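\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Exact non-smooth regularization with small ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many forward evaluations an adjoint-free method, such as ensemble Kalman inversion, needs to solve a regularized linear inverse problem in $\R^d$ \emph{exactly}. We assume exact evaluations and a known bound $\|A\|\le1$ on the forward map, and we count only evaluations. The cost is expressed through a bound $\rho$ on the norm of a dual certificate. For $\ell_1$-type penalties and $1\le\rho^2\le d$, a frozen random ensemble combined with continuation returns an exact minimizer with high probability after $\cO(\rho^2\log^2d)$ evaluations. No conditioning, restricted isometry or strict complementarity is assumed, and for the $\ell_1$ norm the bound is optimal up to the logarithms. For every nonnegative, positively homogeneous polyhedral regularizer with $M$ atoms and a positive regularization parameter, the worst-case cost lies between $\Delta(\rho/2)-1$ and $\cO((1+\Delta(2\rho))^3\log^5(2M))$. Here $\Delta(\rho)$ is the largest dimension of a set of points sharing a subgradient of norm at most $\rho$. In particular, anisotropic total variation needs order $d$ evaluations already for $\rho=12$. Finally, recovering an $s$-sparse vector from $K$ noiseless Gaussian measurements costs $sd/K$ evaluations up to logarithms, provided $s\log d\ll K\le d$ and $s\log^2d\ll d$.
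\end{abstract}

\section{Introduction}
In many inverse problems the forward model is a simulation code that can be run but has no adjoint. One then has to solve a variational problem
\[
\min_{x\in\R^d}\ \tfrac12\|Ax-y\|^2+\alpha R(x)
\]
with access only to the map $x\mapsto Ax$, and the runs of this map dominate the cost. The regularizer $R$ is known explicitly. It is often non-smooth, the main examples being the $\ell_1$ norm and total variation.

Ensemble Kalman inversion (EKI) replaces the missing adjoint by the empirical cross-covariance of $J$ particles. Weissmann \cite{W26} recently introduced a subgradient version (SEKI) for convex non-smooth $R$, together with a variant that freezes the covariance after a burn-in phase. The analysis there covers linear models and requires $J\ge d+1$, and the experiments on total variation and sparse recovery use ensembles of that size. However, $d$ evaluations already determine a linear model completely. The regime in which an ensemble can save work is $J\ll d$.

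Without regularization no such saving is possible: solving a linear system takes order $d$ forward evaluations even if the matrix is orthogonal \cite{DEM26}. A non-smooth regularizer, on the other hand, confines the minimizer to a subspace that may be small, although it is not known in advance. This leads to the question studied here:
\begin{center}
\textit{For which non-smooth regularizers can the exact minimizer be computed\\ from far fewer than $d$ forward evaluations, and at what cost?}
\end{center}
The obstacle is that the gradient of the misfit is in general a dense vector, even at a sparse minimizer. A small ensemble cannot recover it, and the optimality conditions may hold with an arbitrarily small margin. We show that exact solution is nevertheless possible, and we identify the geometric quantity that decides when.

\subsection{Related work}
EKI and its subspace property go back to \cite{ILS13}. The linear theory was developed in \cite{SS17}, Tikhonov regularization in \cite{CST20} and $\ell_p$ regularization in \cite{Lee21}. The closest work is \cite{W26}, from which we take the problem and the idea of freezing the cross-covariance. The subspace property can be broken by localization \cite{TM23}, dropout \cite{CHMW26} or added noise \cite{LLSW26}. The last two papers prove linear convergence for linear least-squares problems. These results concern smooth objectives and do not give termination after fewer than $d$ evaluations.

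Limits of transpose-free computation without regularization are established in \cite{DEM26,HHT26}. In zeroth-order optimization, random directional derivatives give approximate minimizers at a cost that grows with the accuracy \cite{DJWW15}, and the dependence on $d$ becomes logarithmic if gradients are sparse or compressible \cite{CMYZ22}. We make no assumption of this kind, and our bounds contain no accuracy parameter. We know of no earlier bound of this type for exact minimizers.

Several tools are borrowed. Locating large coordinates with random projections is standard in sketching \cite{CCF04}. Path following for the Lasso is due to \cite{OPT00}, and discarding coordinates by means of the dual solution is the principle of safe screening \cite{EVR12,WWY15}. These methods have access to $A^\top$. We also use the Rademacher--Menshov dyadic argument, the Br{\o}ndsted--Rockafellar argument \cite{BR65} and the halving principle \cite{Lit88}. Section~\ref{sec:poly} was influenced by the inference of many linear inequalities from few queries in \cite{KLMZ17}, and the one-coordinate comparison in Section~\ref{sec:cs} by the adaptive sensing bounds of \cite{ACD13}.

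\subsection{Contributions}
All results concern linear models with $\|A\|\le1$ and exact evaluations. The parameter $\rho$ bounds the norm of a dual certificate, which for $\alpha>0$ is $(y-Ax_\ast)/\alpha$ at a minimizer $x_\ast$.
\begin{itemize}
\item \textbf{Exact sparse regularization.} For $\ell_1$-type penalties and $1\le\rho^2\le d$, Algorithm~\ref{alg} finds an exact minimizer with high probability from $\cO(\rho^2\log^2(2d))$ evaluations (Theorem~\ref{thm:sparse}). This includes basis pursuit, and the same evaluations solve the problem for all larger regularization parameters.
\item \textbf{Classification of polyhedral regularizers.} For nonnegative, positively homogeneous polyhedral $R$ and $\alpha>0$, the worst-case cost is determined by a face dimension $\Delta(\rho)$, up to a cube, logarithms of the number of atoms, and a constant factor in $\rho$ (Theorem~\ref{thm:poly}).
\item \textbf{Separation of $\ell_1$ and total variation.} At $\rho=12$, the first costs $\cO(\log d)$ evaluations and the second, in its anisotropic form on a square image, at least $d/9-1$ (Corollary~\ref{cor:tv}).
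\item \textbf{Measurements against evaluations.} In noiseless Gaussian compressed sensing with $s\log d\ll K\le d$ and $s\log^2d\ll d$, the optimal number $N$ of evaluations satisfies $KN\approx sd$ up to logarithms (Theorem~\ref{thm:cs}). The lower bound holds already for constant relative error.
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:setup} fixes the setting and introduces a continuation used in both upper bounds. Section~\ref{sec:sparse} treats $\ell_1$-type penalties and Section~\ref{sec:poly} polyhedral ones. Section~\ref{sec:appl} contains the two applications, and Section~\ref{sec:concl} lists what remains open.

\section{Mathematical setup}\label{sec:setup}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{\mathcal F}$ for the Frobenius norm. The orthogonal projection onto a subspace $V$ is $P_V$, and $Q_V=I-P_V$. For $S\subset\{1,\dots,d\}$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The letters $c,C$ denote positive universal constants.

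\subsection{Inverse problem}
Let $A\in\R^{K\times d}$ and $y\in\R^K$, and let $R:\R^d\to[0,\infty]$ be convex and lower semicontinuous with $R(0)=0$. The noise covariance and any Tikhonov term are absorbed into $A$ and $y$. For $\alpha\ge0$ we consider
\begin{equation}\label{eq:P}
\min_x\ \tfrac12\|Ax-y\|^2+\alpha R(x)\quad(\alpha>0),\qquad\qquad \min\{R(x):Ax=y\}\quad(\alpha=0).
\end{equation}
A \emph{certificate} is a vector $v\in\R^K$ such that, for some $x$,
\begin{equation}\label{eq:cert}
A^\top v\in\partial R(x),\qquad y-Ax=\alpha v .
\end{equation}
Such an $x$ solves \eqref{eq:P}. For $\alpha>0$, every solution has a certificate.

\begin{assumption}\label{ass:rho}
We have $\|A\|\le1$, and there is a certificate of norm at most $\rho$, where $\rho>0$.
\end{assumption}

If only $\|A\|\le L$ is known, one passes to $(A/L,y/L,\alpha/L^2)$, which multiplies certificates by $L$.

\begin{remark}
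The usual source condition \cite{BO04} controls $\rho$. Suppose that $y=Ax^\dagger+\eta$, $A^\top w\in\partial R(x^\dagger)$ and $\alpha>0$. Monotonicity of $\partial R$ gives $\langle v-w,v-\eta/\alpha\rangle\le0$ for the certificate $v$, and hence $\|v\|^2\le\|w\|^2+\|\eta\|^2/\alpha^2$. If $\alpha$ is proportional to the noise level, our bounds are therefore uniform as the noise tends to zero.
\end{remark}

\subsection{Adjoint-free methods and frozen ensembles}
An \emph{adjoint-free method} knows $R$, $\alpha$ and $y$. It evaluates $Az_1,\dots,Az_N$ at points that may depend measurably on earlier answers and on internal randomness, and then returns a vector. Other computations, including the solution of explicitly given convex problems, are exact and are not counted. EKI, SEKI and their localized, inflated and frozen variants are of this form. We denote by $N_R(\rho)$ the smallest $N$ for which some method solves \eqref{eq:P} with $\alpha=1$ exactly, with probability at least $2/3$, for all $K$, $A$ and $y$ satisfying Assumption~\ref{ass:rho}. For positively homogeneous $R$, every $\alpha>0$ reduces to $\alpha=1$ by scaling $y$.

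A method that is to use far fewer than $d$ evaluations must leave the span of its initial ensemble, and it must be randomized.

\begin{proposition}\label{prop:barrier}
Let $R=\|\cdot\|_1$, $\alpha=1$ and $\rho=2$. If the output of a method lies in the span of $J$ vectors drawn independently of $(A,y)$, then its worst-case success probability is at most $J/d$. A deterministic method needs at least $3d/4$ evaluations.
\end{proposition}
\begin{proof}
For $A=I$ and $y=2e_i$ the minimizer is $e_i$, and a $J$-dimensional space contains at most $J$ of these vectors. For the second claim take $K=1$ and $y=2$, and answer all queries by $0$. If there are fewer than $3d/4$ queries, the projection onto their orthogonal complement has a diagonal entry above $1/4$. The complement then contains a unit vector $u$ with $\|u\|_\infty>1/2$. Both $A=u^\top$ and $A=-u^\top$ fit the answers. In both cases $0$ is not optimal, so a minimizer satisfies $Ax>0$. No output does so for both signs.
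\end{proof}

Let $z^{(1)},z^{(2)},\dots$ be independent $\mathcal N(0,I_d)$ vectors. The ensemble $\{\pm z^{(j)}\}_{j\le J}$ has the cross-covariance
\[
\widehat C_J:=\frac1J\sum_{j=1}^Jz^{(j)}(Az^{(j)})^\top ,
\]
which costs $J$ evaluations. These particles are never moved.

\begin{lemma}[Frozen cross-covariance]\label{lem:cov}
Let $\|A\|\le1$. For fixed $a\in\R^d$, $v\in\R^K$ and $u\in(0,1]$,
\[
\PP\big(|\langle a,\widehat C_Jv-A^\top v\rangle|>u\|a\|\|v\|\big)\le4e^{-Ju^2/8}.
\]
\end{lemma}
\begin{proof}
For unit vectors $a,g$ with $\langle a,g\rangle=\varrho$, we can write $\langle z^{(j)},a\rangle\langle z^{(j)},g\rangle=\frac{1+\varrho}2\xi_j^2-\frac{1-\varrho}2\zeta_j^2$ with independent standard normal variables $\xi_j,\zeta_j$. Apply $\PP(|\chi^2_J/J-1|>u)\le2e^{-Ju^2/8}$ to both sums, and use $\|A^\top v\|\le\|v\|$.
\end{proof}

\subsection{Continuation in the norm of the certificate}
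For $t>0$ define
\[
H_t(u):=\max_{\|v\|\le t}\Big\{\langle v,u\rangle-\frac\alpha2\|v\|^2\Big\},\qquad E_t(x):=H_t(y-Ax)+R(x).
\]
This is a Huber loss for $\alpha>0$, and $H_t(u)=t\|u\|$ for $\alpha=0$. Since $H_t$ is finite, $x$ minimizes $E_t$ if and only if some maximizer $v$ for $H_t(y-Ax)$ satisfies $A^\top v\in\partial R(x)$. Explicitly, for some $\beta\ge\alpha$,
\begin{equation}\label{eq:pair}
A^\top v\in\partial R(x),\qquad y-Ax=\beta v,\qquad\|v\|\le t,\qquad(\beta-\alpha)(t-\|v\|)=0 .
\end{equation}
We then call $(x,v)$ a \emph{$t$-pair}. It is \emph{final} if $\beta=\alpha$, or equivalently $\|y-Ax\|\le\alpha t$. A final pair satisfies \eqref{eq:cert}. Conversely, a solution of \eqref{eq:cert} is a final $t$-pair whenever $t\ge\|v\|$. For a non-final pair, $v=t(y-Ax)/\|y-Ax\|$.

\begin{lemma}[Increments of the dual path]\label{lem:path}
Let $0<t\le t'$, let $(x,v)$ be a non-final $t$-pair, and let $(x',v')$ be any $t'$-pair. Then
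\begin{equation}\label{eq:incr}
\|v'-v\|^2\le\|v'\|^2-t^2\le t'^2-t^2 .
\end{equation}
In particular, $v=v(t)$ is determined by $t$, and every certificate has norm at least $t$.
\end{lemma}
\begin{proof}
Monotonicity of $\partial R$ gives $\langle v'-v,\beta v-\beta'v'\rangle\ge0$, that is,
\[
(\beta+\beta')\|v'-v\|^2\le(\beta-\beta')(\|v'\|^2-t^2).
\]
If $\beta'<\beta$, divide by $\beta-\beta'$. If $\beta'\ge\beta>\alpha$, then $\|v'\|=t'\ge t$, so the right-hand side is nonpositive and $v'=v$. This proves \eqref{eq:incr}. The last two claims follow by taking $t'=t$, and by taking a certificate for $v'$ with $t'$ large.
\end{proof}

\section{Exact minimization with sparsity-promoting penalties}\label{sec:sparse}

\begin{assumption}\label{ass:sparse}
$R=\|\cdot\|_1+R_0$, where $R_0:\R^d\to[0,\infty]$ is convex and lower semicontinuous, $R_0(0)=0$, and $R_0(x_S)\le R_0(x)$ for all $x$ and $S$.
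\end{assumption}

This covers the Lasso, weights that are at least one, the elastic net, the sparse group Lasso, and additional sign or box constraints admitting $0$. Algorithm~\ref{alg} uses the frozen cross-covariance only to decide which columns of $A$ to evaluate. It does not need to know $\rho$.

\begin{algorithm}[htb]
\caption{Continuation with a frozen ensemble}\label{alg}
\begin{algorithmic}[1]
\Require data $y$, parameter $\alpha\ge0$, regularizer $R$, failure probability $\delta\in(0,1)$
\State set $S_0=\emptyset$, $t_k=\sqrt k/4$ and $J_k=\lceil8k\log(8dk^2/\delta)\rceil$;
\For{$k=1,2,\dots$}
\State let $x_k$ minimize $E_{t_k}$ over the vectors supported in $S_{k-1}$;
\State \textbf{if} $\|y-Ax_k\|\le\alpha t_k$, \textbf{return} $x_k$ and $S=S_{k-1}$;
\State set $v_k=t_k(y-Ax_k)/\|y-Ax_k\|$;
\State enlarge the ensemble to size $J_k$ and set $\hat g_k=\widehat C_{J_k}v_k$;
\State set $S_k=S_{k-1}\cup\{i:|(\hat g_k)_i|>1/2\}$ and evaluate $Ae_i$ for $i\in S_k\setminus S_{k-1}$.
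\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact termination]\label{thm:sparse}
Let Assumptions~\ref{ass:rho} and~\ref{ass:sparse} hold, let $\alpha\ge0$, and set $n=\lceil16\rho^2\rceil$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns an exact solution of \eqref{eq:P} after at most $n+1$ iterations and at most
\[
\lceil8n\log(8dn^2/\delta)\rceil+n(1+\log_2n)^2
\]
forward evaluations. On the same event, for every parameter $\alpha'>\alpha$, each minimizer of \eqref{eq:P} over the vectors supported in the returned set $S$ is a minimizer over $\R^d$.
\end{theorem}

The proof has three parts.
\begin{itemize}
\item The dual variable moves by at most $1/4$ per iteration. A coordinate outside $S_{k-1}$ therefore cannot violate optimality at iteration $k$.
\item The iterates $v_k$ consequently lie on the deterministic path $v(t)$. This allows the same particles to be reused throughout.
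\item A maximal inequality bounds the number of coordinates that are ever large along this path.
\end{itemize}

\subsection{Screening and a maximal inequality}
Let $R_S$ equal $R$ on the vectors supported in $S$ and $+\infty$ elsewhere.

\begin{lemma}[Screening]\label{lem:screen}
Under Assumption~\ref{ass:sparse}, if $g\in\partial R_S(x)$ and $|g_i|\le1$ for all $i\notin S$, then $g\in\partial R(x)$.
\end{lemma}
\begin{proof}
For every $z$ we have $R(z)\ge R(z_S)+\|z-z_S\|_1\ge R(x)+\langle g,z_S-x\rangle+\langle g,z-z_S\rangle$.
\end{proof}

\begin{lemma}[Rademacher--Menshov]\label{lem:RM}
Let $n\ge1$, and let $g_0=0,g_1,\dots,g_n\in\R^d$ and $0=b_0\le\dots\le b_n$ satisfy $\|g_l-g_k\|^2\le b_l-b_k$ for $k\le l$. Then
\[
\sum_{i=1}^d\max_{k\le n}\,(g_k)_i^2\le(1+\log_2n)^2\,b_n .
\]
\end{lemma}
\begin{proof}
Let $L=1+\lfloor\log_2n\rfloor$, and consider the dyadic intervals $(p,q]\subset(0,n]$ of lengths $1,2,\dots,2^{L-1}$. Each $(0,k]$ is a disjoint union of at most $L$ of them. By Cauchy--Schwarz, $\max_k(g_k)_i^2\le L\sum_{(p,q]}(g_q-g_p)_i^2$. Sum over $i$. The intervals of one length are disjoint, so each length contributes at most $Lb_n$.
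\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}
\begin{proof}
The subproblems have minimizers because $R$ is coercive, and they involve only columns that have already been evaluated.\medskip

\textit{\underline{Step 1:} The good event.} Consider those $k$ for which a non-final $t_k$-pair exists. By Lemma~\ref{lem:path} they satisfy $k\le n$, and the vectors $v(t_k)$ are not random. Apply Lemma~\ref{lem:cov} with $a=e_i$ and $u=k^{-1/2}$. Outside an event of probability at most $\sum_k\delta/(2k^2)\le\delta$, all these $k$ satisfy
\begin{equation}\label{eq:good}
\|(\widehat C_{J_k}-A^\top)v(t_k)\|_\infty\le1/4 .
\end{equation}
We assume \eqref{eq:good} from now on.\medskip

\textit{\underline{Step 2:} Every iterate is globally optimal.} Put $v_0=0$. We show by induction that each $x_k$ belongs to a $t_k$-pair for $R$ and that, if the algorithm continues,
\begin{equation}\label{eq:inv}
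|(A^\top v_k)_i|\le3/4\qquad\text{for all }i\notin S_k .
\end{equation}
For $k=0$, \eqref{eq:inv} is trivial. At iteration $k$, there is a $v$ such that $(x_k,v)$ is a $t_k$-pair for $R_{S_{k-1}}$. If $k\ge2$, then $(x_{k-1},v_{k-1})$ is a non-final $t_{k-1}$-pair for $R$, and hence for $R_{S_{k-1}}$. Lemma~\ref{lem:path}, applied to $R_{S_{k-1}}$, gives $\|v-v_{k-1}\|\le1/4$. For $k=1$ this holds because $\|v\|\le t_1$.

Since $\|A\|\le1$, we obtain $|(A^\top v)_i|\le1$ outside $S_{k-1}$. By Lemma~\ref{lem:screen}, $(x_k,v)$ is a $t_k$-pair for $R$. If it is final, the algorithm returns a solution of \eqref{eq:P}. Otherwise $k\le n$ and $v_k=v=v(t_k)$. Then \eqref{eq:inv} follows from \eqref{eq:good} and the definition of $S_k$. In particular, the algorithm stops at some iteration $k_\ast\le n+1$.\medskip

\textit{\underline{Step 3:} Counting evaluations.} If $k_\ast=1$ there are none. Otherwise the ensemble costs at most $J_n$. For $k<k_\ast$ set $g_k=A^\top v_k$. By \eqref{eq:good}, each $i\in S$ has $\max_k|(g_k)_i|>1/4$. By \eqref{eq:incr}, Lemma~\ref{lem:RM} applies with $b_k=k/16$. It gives $|S|\le n(1+\log_2n)^2$.\medskip

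\textit{\underline{Step 4:} Larger parameters.} Let $x'$ be a restricted minimizer for $\alpha'>\alpha$ and put $v'=(y-Ax')/\alpha'$, so that $A^\top v'\in\partial R_S(x')$. If $v'=0$, Lemma~\ref{lem:screen} applies directly. Otherwise $(x',v')$ is a non-final $t$-pair for $R_S$ with $t=\|v'\|$. The returned pair provides a certificate for $R_S$, so $t\le t_{k_\ast}$. Choose $k<k_\ast$ with $t_k\le t\le t_{k+1}$. Then $\|v'-v_k\|\le1/4$ as in Step 2, and \eqref{eq:inv} and Lemma~\ref{lem:screen} give $A^\top v'\in\partial R(x')$.
\end{proof}

\section{From sparsity to general polyhedral regularizers}\label{sec:poly}

\begin{assumption}\label{ass:poly}
There are atoms $a_1,\dots,a_M\in\R^d$ and costs $c_1,\dots,c_M\ge0$ such that
\[
R(x)=\min\Big\{\sum_ic_i\lambda_i:\ \lambda\in\R_+^M,\ \sum_i\lambda_ia_i=x\Big\},\qquad\min\emptyset=+\infty .
\]
\end{assumption}

These are the nonnegative, positively homogeneous polyhedral functions vanishing at $0$. Define the slacks $s_i(g):=c_i-\langle a_i,g\rangle$. By linear programming duality, $g\in\partial R(x)$ if and only if all $s_i(g)$ are nonnegative and $x$ is a nonnegative combination of atoms with $s_i(g)=0$. The \emph{face dimension} of $R$ is
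\[
\Delta(\rho):=\max_{g\in\partial R(0),\ \|g\|\le\rho}\ \dim\{x:g\in\partial R(x)\}.
\]
Under Assumption~\ref{ass:rho} the minimizer lies in one of these cones, so it has at most $\Delta(\rho)$ degrees of freedom. The main result of this section is that $\Delta$ also controls the cost of finding the cone.

\begin{theorem}[Classification]\label{thm:poly}
Under Assumption~\ref{ass:poly}, for every $\rho>0$,
\[
\Delta(\rho/2)-1\ \le\ N_R(\rho)\ \le\ C\,\big(1+\Delta(2\rho)\big)^3\log^5(2M).
\]
The upper bound also holds for $\alpha=0$.
\end{theorem}

\begin{remark}
For $R=\|\cdot\|_1$ we have $\Delta(\rho)=\min\{d,\lfloor\rho^2\rfloor\}$, so Theorem~\ref{thm:sparse} is optimal up to logarithms for $8\le\rho^2\le d$. The upper bound in Theorem~\ref{thm:poly} involves no condition number of the atoms. For example, take unit atoms of cost one whose pairwise inner products are at most $1/(2\rho^2)$. If $m$ of them are active at $g$ and $\|g\|\le\rho$, summing them gives $m^2\le\rho^2m+m^2/2$. Thus $\Delta(\rho)\le2\rho^2$, however redundant the dictionary is. The method behind the upper bound is given $\rho$ and searches exponentially many subspaces, so the theorem bounds evaluations only.
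\end{remark}

For the upper bound we first show that at each subgradient there is a small subspace whose distance from every atom is controlled by the slack of that atom. This subspace is unknown, and we search for it by halving a list of candidates. Let $\cV_m$ be the set of subspaces spanned by at most $m$ atoms, so that $|\cV_m|\le(2M)^m$. Throughout this section,
\[
D=1+\Delta(2\rho),\quad n=\lceil513D\log(10M)\rceil,\quad\theta=12\sqrt n,\quad\varepsilon=\frac{\rho}{10\theta},\quad\ell=\lceil4\log(2M)\rceil .
\]

\subsection{A subspace that creates a margin}

\begin{lemma}[Margin subspace]\label{lem:margin}
For every $g\in\partial R(0)$ with $\|g\|\le\rho$ there is $W\in\cV_n$ such that
\[
\dist(a_i,W)\le\frac\theta\rho\,s_i(g),\qquad i=1,\dots,M .
\]
\end{lemma}
\begin{proof}
\textit{\underline{Step 1:} Nearly optimal points are nearly sparse.} Let $\Sigma$ be the union of the subspaces in $\cV_D$. Given $x$ with $R(x)<\infty$, let $x'$ minimize $z\mapsto R(z)-\langle g,z\rangle+\rho\|z-x\|$. Since $R\ge\langle g,\cdot\rangle$, a minimizer exists and $\rho\|x'-x\|\le R(x)-\langle g,x\rangle$. By optimality, $R$ has a subgradient of norm at most $2\rho$ at $x'$, so $x'\in\Sigma$. Hence
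\begin{equation}\label{eq:BR}
\dist(x,\Sigma)\le\big(R(x)-\langle g,x\rangle\big)/\rho .
\end{equation}

\textit{\underline{Step 2:} Maximal volume.} For $\eta>0$ put $b_i=\rho a_i/(s_i(g)+\eta)$. Choose an index set $I$ maximizing $\theta^{-|I|}\operatorname{vol}(b_i:i\in I)$, where the volume is that of the spanned parallelepiped and equals $1$ for $I=\emptyset$. Adding an index shows that every $b_j$ is within $\theta$ of $W=\operatorname{span}\{b_i:i\in I\}$. Removing an index shows that every $b_i$ with $i\in I$ is at distance at least $\theta$ from the span of the others. We prove below that $|I|<n$. The lemma then follows by letting $\eta\to0$ along a sequence on which $I$ is constant.\medskip

\textit{\underline{Step 3:} The set $I$ is small.} Suppose that $|I|\ge n$, and let $B$ have $n$ of these vectors as columns. The diagonal entries of $(B^\top B)^{-1}$ are the inverse squared distances of each column from the span of the others. They are therefore at most $\theta^{-2}$, and at least $n/2$ singular values of $B$ are at least $\theta/\sqrt2$. Let $\Pi$ be the projection of $\R^n$ onto the corresponding right singular vectors and let $T=\Pi B^+$. Then $TB=\Pi$ and $\|T\|\le\sqrt2/\theta$.

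Let $\sigma$ be uniform on $\{\pm1\}^n$ and $\xi=(\mathbf 1+\sigma)/2$. The point $x=B\xi/n$ satisfies $R(x)-\langle g,x\rangle\le\rho$, so $\dist(B\xi,\Sigma)\le n$ by \eqref{eq:BR}. Applying $T$, we find that $\Pi\xi$ is within $\sqrt2n/\theta\le\sqrt n/8$ of $TV$ for some $V\in\cV_D$. Thus
\[
\langle\sigma,\Pi\xi\rangle\le\sqrt n\max_{V\in\cV_D}\|P_{TV}\sigma\|+n/8 .
\]
The left-hand side has mean $\frac12\operatorname{tr}\Pi\ge n/4$. The unit sphere of each $TV$ has a $\frac12$-net with at most $5^D$ points. The subgaussian maximal inequality therefore bounds the mean of the maximum by $2\sqrt{2D\log(10M)}$. It follows that $n\le512D\log(10M)$, a contradiction.
\end{proof}

\subsection{Halving the list of candidates}
Given a subspace $V$, we write $q_i=\dist(a_i,V)$. A \emph{weight} for $V$ is a probability vector $\mu$ on $\{i:q_i>0\}$.

\begin{lemma}[Majority subspace]\label{lem:major}
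For every nonempty $\cH\subset\cV_n$ there is $V\in\cV_{\ell n}$ such that, for every weight $\mu$ for $V$, at most half of the $W\in\cH$ satisfy
\begin{equation}\label{eq:test}
\sum_i\mu_i\,\frac{\dist(a_i,W)}{q_i}\le\frac12 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\cH_i$ consist of $\lceil|\cH|/4\rceil$ members of $\cH$ nearest to $a_i$. Since $M(3/4)^\ell<1$, some $\ell$ members of $\cH$ meet every $\cH_i$. Let $V$ be their sum. For each $i$, fewer than a quarter of the $W\in\cH$ have $\dist(a_i,W)<q_i$. Hence the average over $W$ of $\mu\{i:\dist(a_i,W)<q_i\}$ is at most $1/4$. This mass is at least $1/2$ whenever \eqref{eq:test} holds, and Markov's inequality gives the claim.
\end{proof}

\begin{lemma}[Witness of failure]\label{lem:witness}
Let $\|A\|\le1$, let $(x_\ast,v_\ast)$ be a $t$-pair, and let $V$ be a subspace with $x_\ast\notin V$. Suppose that $w\in\R^K$ and $\hat g\in\R^d$ satisfy
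\[
\|w-v_\ast\|\le\varepsilon,\qquad|\langle\hat g-A^\top w,Q_Va_i\rangle|\le\varepsilon q_i\quad\text{for all }i .
\]
Then from $y$, $t$, $w$, $\hat g$ and the restriction of $A$ to $V$ one can determine a weight $\mu$ with
\[
\sum_i\mu_i\,s_i(A^\top v_\ast)/q_i\le5\varepsilon .
\]
\end{lemma}
\begin{proof}
Let $\mathcal B=\{v:\|v\|\le t,\ \|v-w\|\le\varepsilon\}$, which contains $v_\ast$. The functions
\[
\hat s_i(v):=c_i-\langle v,AP_Va_i\rangle-\langle\hat g,Q_Va_i\rangle-3\varepsilon q_i
\]
are known. For $v\in\mathcal B$ we have $|\langle\hat g-A^\top v,Q_Va_i\rangle|\le2\varepsilon q_i$, and so
\begin{equation}\label{eq:sandwich}
s_i(A^\top v)-5\varepsilon q_i\le\hat s_i(v)\le s_i(A^\top v)-\varepsilon q_i .
\end{equation}
With $\Psi(v)=\langle y,v\rangle-\frac\alpha2\|v\|^2$, define the known function
\[
L(\lambda):=\max_{v\in\mathcal B}\Big\{\Psi(v)+\sum_i\lambda_i\hat s_i(v)\Big\},\qquad\lambda\in\R^M_+ .
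\]
Write $x_\ast=\sum_i\lambda_i^\ast a_i$ with $\lambda^\ast\ge0$ and $\lambda_i^\ast s_i(A^\top v_\ast)=0$. Up to a constant, $\Psi(v)+\sum_i\lambda_i^\ast s_i(A^\top v)$ is the function maximized in $H_t(y-Ax_\ast)$. Its maximum over $\|v\|\le t$ is thus attained at $v_\ast$ and equals $\Psi(v_\ast)$. Since $x_\ast\notin V$, \eqref{eq:sandwich} gives
\[
L(\lambda^\ast)\le\Psi(v_\ast)-\varepsilon\sum_i\lambda^\ast_iq_i<\Psi(v_\ast).
\]
On the other hand, inserting $v=v_\ast$ shows that for every $\lambda$,
\[
L(\lambda)\ge\Psi(v_\ast)+\sum_i\lambda_i\big(s_i(A^\top v_\ast)-5\varepsilon q_i\big).
\]
Along any sequence with $L(\lambda)\to\inf L$, we therefore eventually have $0\le\sum_i\lambda_is_i(A^\top v_\ast)<5\varepsilon\sum_i\lambda_iq_i$. Every limit point of the weights $\mu_i=\lambda_iq_i/\sum_j\lambda_jq_j$ has the required property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}
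\begin{proof}[Proof of the upper bound]
We follow the continuation with $t_k=\varepsilon\sqrt k$. The functional $E_t$ attains its minimum on every subspace $V$. Indeed, $H_t$ is coercive, and $u\mapsto\inf\{R(x):x\in V,\ Ax=u\}$ is polyhedral, with the infimum attained when finite \cite[Corollary~19.3.1]{Roc70}.\medskip

\textit{\underline{Step 1:} One frozen ensemble.} By Lemma~\ref{lem:path}, non-final $t_k$-pairs exist only for $k\le100\theta^2$. Apply Lemma~\ref{lem:cov} with $u=\varepsilon/\rho$ and take a union bound over at most $100\theta^2M(2M)^{\ell n}$ choices. For $J=\lceil Cn^2\log^2(2M)\rceil$, with probability at least $2/3$,
\begin{equation}\label{eq:good2}
|\langle(\widehat C_J-A^\top)v(t_k),Q_Va_i\rangle|\le\varepsilon\dist(a_i,V)
\end{equation}
for all such $k$, all $i$ and all $V\in\cV_{\ell n}$. We work on this event.\medskip

\textit{\underline{Step 2:} One continuation step.} Let $w=0$ if $k=1$. Otherwise let $w=v(t_{k-1})$, which is known from the previous step. Start with $\cH=\cV_n$ and perform $1+\lceil n\log_2(2M)\rceil$ rounds of the following kind. Choose $V$ by Lemma~\ref{lem:major} and evaluate $A$ on a basis of $V$. Construct $\mu$ as in Lemma~\ref{lem:witness} with $t=t_k$ and $\hat g=\widehat C_Jw$. Delete from $\cH$ all $W$ that violate \eqref{eq:test}. The rounds end early if the construction yields no weight or if $\cH$ becomes empty. Finally, let $x_k$ minimize $E_{t_k}$ over the sum of the subspaces evaluated.

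We claim that $x_k$ minimizes $E_{t_k}$ over $\R^d$. Fix a $t_k$-pair $(x_\ast,v_\ast)$ with $\|v_\ast\|\le\rho$. Any pair will do if $t_k\le\rho$, and otherwise Assumption~\ref{ass:rho} provides one. We have $\|v_\ast-w\|\le\varepsilon$, by \eqref{eq:incr} if $k\ge2$ and trivially if $k=1$. Let $W_\ast\in\cV_n$ be the subspace of Lemma~\ref{lem:margin} for $g=A^\top v_\ast$.

Suppose that $x_\ast\notin V$ in every round. By \eqref{eq:good2} and Lemma~\ref{lem:witness}, each round then produces a weight with
\[
\sum_i\mu_i\frac{\dist(a_i,W_\ast)}{q_i}\le\frac\theta\rho\cdot5\varepsilon=\frac12 .
\]
So $W_\ast$ is never deleted and all rounds take place. But each round removes at least half of $\cH$, and initially $|\cH|\le(2M)^n$. This contradiction shows that $x_\ast$ lies in one of the evaluated subspaces, which proves the claim.\medskip

\textit{\underline{Step 3:} Termination and cost.} If $\|y-Ax_k\|\le\alpha t_k$, return $x_k$, which solves \eqref{eq:P}. Otherwise compute $v(t_k)$ from the residual and continue. There are at most $100\theta^2+1=\cO(n)$ steps, and we stop after that many in any case. Each has $\cO(n\log(2M))$ rounds of at most $\ell n$ evaluations. Including the ensemble, the total is $\cO(n^3\log^2(2M))=\cO(D^3\log^5(2M))$.
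\end{proof}

\begin{proof}[Proof of the lower bound]
Let $g$ attain $\Delta(\rho/2)$. Put $I=\{i:s_i(g)=0\}$ and $F=\operatorname{span}\{a_i:i\in I\}$. The point $x_0=\sum_{i\in I}a_i$ lies in the relative interior of the cone generated by these atoms. With $K=d+1$, define
\[
A_0x=(\tfrac34x,0),\qquad v_0=(\tfrac43g,\tfrac\rho4),\qquad y=A_0x_0+v_0 .
\]
Then $A_0^\top v_0=g$ and $0<\|v_0\|<\rho$. For $A$ near $A_0$, let $x(A)\in F$ solve the linear system
\begin{equation}\label{eq:face}
P_F\big(A^\top(y-Ax)-g\big)=0,
\end{equation}
and put $v(A)=y-Ax(A)$. These depend continuously on $A$, with $x(A_0)=x_0$. By \eqref{eq:face}, the slacks of $A^\top v(A)$ vanish on $I$. On a small open ball $\mathcal U$ around $A_0$ the other slacks remain positive, $x(A)$ remains in the cone, $0<\|v(A)\|<\rho$, and $A$ is injective with $\|A\|\le1$. For $A\in\mathcal U$, Assumption~\ref{ass:rho} therefore holds and $x(A)$ is the unique minimizer.

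Consider a deterministic method with at most $\dim F-2$ evaluations, and append an evaluation at its output $\hat x$. Choose a unit vector $u\in F$ orthogonal to all queries. If $A$ has independent standard normal entries, rotation invariance shows that $Au$ is standard normal conditionally on all answers. Success with $A\in\mathcal U$ requires $y-A\hat x\ne0$ and, by \eqref{eq:face}, $\langle Au,y-A\hat x\rangle=\langle u,g\rangle$. This has probability zero, so the method succeeds only on a Lebesgue null subset of $\mathcal U$. By Fubini's theorem, a randomized method with this budget fails almost surely for almost every $A\in\mathcal U$.
\end{proof}

\section{Applications}\label{sec:appl}
We now apply the results to the two regularizers used in the experiments of \cite{W26}.

\subsection{Total variation}
For an image $x\in\R^{3k\times3k}$, so that $d=9k^2$, let $\mathrm{TV}(x)$ be the sum of the absolute differences between horizontally or vertically adjacent pixels. It satisfies Assumption~\ref{ass:poly}.

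\begin{corollary}\label{cor:tv}
We have $N_{\|\cdot\|_1}(12)\le C\log d$ and $N_{\mathrm{TV}}(12)\ge d/9-1$.
\end{corollary}
\begin{proof}
The first bound is Theorem~\ref{thm:sparse}. For the second, put $\zeta_i=\min\{i/k,\,1,\,3-i/k\}$ for $0\le i\le3k$, and $g_{ij}=\zeta_{i-1}-\zeta_i+\zeta_{j-1}-\zeta_j$. Then $|g_{ij}|\le2/k$, so $\|g\|\le6$. Summation by parts gives
\[
\langle g,x\rangle=\sum_{i<3k,\,j}\zeta_i(x_{i+1,j}-x_{i,j})+\sum_{i,\,j<3k}\zeta_j(x_{i,j+1}-x_{i,j})\le\mathrm{TV}(x).
\]
Let $\pi$ clip indices to $\{k+1,\dots,2k\}$. Equality holds, and hence $g\in\partial\,\mathrm{TV}(x)$, whenever $x_{ij}=f(\pi(i),\pi(j))$ with $f$ nondecreasing in both arguments. These images form a cone of dimension $k^2$. Thus $\Delta(6)\ge d/9$, and Theorem~\ref{thm:poly} applies.
\end{proof}

\subsection{Compressed sensing}\label{sec:cs}
One might hope that an $s$-sparse signal can be recovered with about $s\log d$ measurements and about as many evaluations. The next result shows that, for Gaussian sensing matrices, the two savings compete.

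\begin{theorem}[Measurements against evaluations]\label{thm:cs}
There are universal constants $c,C>0$ such that the following holds. Let $1\le s\le K\le d$, let $A$ have independent standard normal entries, and let $y=Ax^\dagger$.
\begin{enumerate}
\item[(i)] Let $K\ge Cs\log(2d)$ and let $x^\dagger$ be a fixed $s$-sparse vector. Apply Algorithm~\ref{alg} to $(A,y)/(3\sqrt d)$ with $R=\|\cdot\|_1$, $\alpha=0$ and $\delta=1/6$. With probability at least $2/3$ it returns $x^\dagger$ after at most $C(sd/K)\log^2(2d)$ evaluations.
\item[(ii)] Let $s\log^2(2d)\le cd$, and let $x^\dagger$ be independent of $A$ and uniform among the vectors in $\{0,\pm1\}^d$ with $s$ nonzero entries. If an adjoint-free method with $N$ evaluations achieves $\|\hat x-x^\dagger\|^2<\frac12\|x^\dagger\|^2$ with probability at least $1/2$, then $N+1\ge c\,sd/K$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
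We may assume $x^\dagger\neq0$. Let $B$ consist of the columns of $A$ on the support of $x^\dagger$, and let $\sigma$ be the sign pattern there. We use the certificate $v=B(B^\top B)^{-1}\sigma$ of Fuchs \cite{Fuc04}. By \cite[Theorem~II.13]{DS01}, each of the events $\|A\|>\sqrt d+\sqrt K+u$ and $\sigma_{\min}(B)<\sqrt K-\sqrt s-u$ has probability at most $e^{-u^2/2}$. For large $C$, we thus have $\|A\|\le3\sqrt d$ and $\|v\|^2\le4s/K$ with probability at least $11/12$.

Given $B$, the entries of $A^\top v$ off the support are $\mathcal N(0,\|v\|^2)$. If $\|v\|^2\le4s/K$, they all have modulus below $1$ except with probability $2de^{-K/(8s)}\le1/12$. Then $v$ is a certificate. Every solution $x$ satisfies $\|x\|_1=\langle A^\top v,x\rangle$, so it vanishes off the support and equals $x^\dagger$. After rescaling, Theorem~\ref{thm:sparse} applies with $\rho^2=36sd/K$.
\end{proof}

\begin{proof}[Proof of (ii)]
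Write $x=x^\dagger$ and $n=N+1$. We may assume that $n,s\le d/2$, that the method is deterministic, and that its queries $z_1,\dots,z_N$ are orthonormal. Append a further orthonormal query $z_n$ so that the span contains $\hat x$. Let $P_k$ be the projection onto the span of $z_1,\dots,z_k$. We show that the success probability is at most $C\gamma$, where
\[
\gamma:=\frac{nK}{sd}+\frac nd+\frac{s\log^2(2d)}d .
\]
Since $s\le K$, this proves the claim.\medskip

\textit{\underline{Step 1:} Hiding one coordinate.} Generate $x=x'+\sigma e_i$, where $x'$ is uniform with $s-1$ nonzero entries, $i$ is uniform outside its support, and $\sigma$ is a random sign. Call the resulting law $\PP$. Under a second law $\QQ$, the data are instead $y=Ax'+\xi$ with independent $\xi\sim\mathcal N(0,I_K)$. Under $\QQ$ and given $x'$, the run of the method is independent of $(i,\sigma)$.

Let $\tau$ be the first $k$ with $\|P_kx'\|^2>3s/4$, or $n$ if there is none. Together with $x'$, the record $(y,Az_1,\dots,Az_{\tau-1})$ determines $z_1,\dots,z_\tau$. Put
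\[
P=P_{\tau-1},\qquad\nu=s-\|Px'\|^2\in[s/4,s],\qquad r=y-APx',\qquad h=APe_i ,
\]
and consider the event
\[
\mathcal G=\Big\{(P_\tau)_{ii}\le\tfrac1{24},\ \ \max_{k\le\tau}|(P_kx')_i|\le\tfrac1{24}\Big\}.
\]
At most $24n$ indices violate the first condition. By Lemma~\ref{lem:RM} with $g_k=P_kx'$ and $b_k=\|P_kx'\|^2$, at most $Cs\log^2(2d)$ violate the second. Hence $\QQ(\mathcal G)\ge1-C\gamma$.\medskip

\textit{\underline{Step 2:} Densities and moments.} Let $\varphi_a$ be the density of $\mathcal N(0,aI_K)$. Given $(x',i,\sigma)$, the density of a record is a product of successive conditional densities. It therefore has the same value as if its queries had been fixed in advance. Under $\QQ$ this value is
\[
\varphi_\nu(r)\prod_{k<\tau}\varphi_1(Az_k).
\]
Under $\PP$ the first factor is replaced by $\varphi_{s-\|Px\|^2}(r-\sigma h)$, wherever $\|Px\|^2<s$. Under the law $\PP_0$ in which $y\sim\mathcal N(0,sI_K)$ is independent of $A$, it is replaced by $\varphi_s(y)$. The relative entropy of the records thus satisfies
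\[
0\le\mathrm{KL}(\QQ\|\PP_0)=\E_\QQ\Big[\frac K2\log\frac s\nu+\frac{\|y\|^2}{2s}-\frac{\|r\|^2}{2\nu}\Big]\le\frac K2(1+\log4)-\E_\QQ\frac{\|r\|^2}{2\nu}.
\]
Under $\PP_0$ the answers are independent standard normal vectors, so $\E_{\PP_0}\exp(\|AP\|_{\mathcal F}^2/4)\le2^{nK/2}$. The inequality $\E_\QQ f\le\mathrm{KL}(\QQ\|\PP_0)+\log\E_{\PP_0}e^f$ and the previous display give
\begin{equation}\label{eq:moments}
\E_\QQ\big[\|r\|^2/\nu\big]\le3K,\qquad\E_\QQ\|AP\|_{\mathcal F}^2\le7nK .
\end{equation}

\textit{\underline{Step 3:} Change of measure.} Write $s-\|Px\|^2=\nu(1-u)$ with $u=(2\sigma(Px')_i+P_{ii})/\nu$. On $\mathcal G$ we have $|u|\le1/2$, and the likelihood ratio $\Lambda$ of $\PP$ to $\QQ$ satisfies
\begin{align*}
\log\Lambda&=-\frac K2\log(1-u)-\frac{\|r-\sigma h\|^2}{2\nu(1-u)}+\frac{\|r\|^2}{2\nu}\\
&\ge\frac K2u-\frac{\|r\|^2}{2\nu}(u+4u^2)+\frac{\sigma\langle r,h\rangle}\nu-\frac{2\|h\|^2}\nu .
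\end{align*}
Here we used $-\log(1-u)\ge u$, $(1-u)^{-1}\le1+u+2u^2$, $|(1-u)^{-1}-1|\le2|u|$ and $2|u|\|r\|\|h\|\le u^2\|r\|^2+\|h\|^2$. The event $\mathcal G$ does not involve $\sigma$. Averaging over $\sigma$, and dropping the nonnegative first term, leaves the lower bound
\[
-\frac{\|r\|^2}{2\nu}\Big(\frac{P_{ii}}\nu+\frac{16(Px')_i^2+4P_{ii}^2}{\nu^2}\Big)-\frac{2\|APe_i\|^2}\nu .
\]
This expression is nonpositive, so we may average it without restricting to $\mathcal G$. The index $i$ is uniform on at least $d/2$ values. Moreover $\sum_iP_{ii}^2\le\sum_iP_{ii}\le n$ and $\|Px'\|^2\le s$. With \eqref{eq:moments} we obtain
\[
\E_\QQ[\mathbf 1_{\mathcal G}\log\Lambda]\ge-\frac C{sd}\,\E_\QQ\Big[\frac{n\|r\|^2}\nu+\|AP\|^2_{\mathcal F}\Big]\ge-C\gamma .
\]
Since $\Lambda\ge1+\log\Lambda$, it follows that $\PP(\mathcal G)\ge\E_\QQ[\mathbf 1_{\mathcal G}\Lambda]\ge1-C\gamma$.\medskip

\textit{\underline{Step 4:} Success makes $\mathcal G$ unlikely.} Under $\PP$ and given $(x,A)$, the index $i$ is uniform on the support of $x$. If the method succeeds, then $\|P_nx\|^2>s/2$. Let $k_0$ be the first $k$ with $\|P_kx\|^2>s/2$, which does not depend on $i$. On $\mathcal G$ we have $k_0\le\tau$, because either $\tau=n$ or $\|P_\tau x\|^2>3s/4-1/12>s/2$. So $\mathcal G$ implies $|(P_{k_0}x)_i|\le1/12$, and hence $|(x-P_{k_0}x)_i|\ge11/12$. As $\|x-P_{k_0}x\|^2<s/2$, this holds for at most $3s/5$ indices. Therefore $\frac25\PP(\text{success})\le1-\PP(\mathcal G)\le C\gamma$.
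\end{proof}

\section{Conclusion}\label{sec:concl}
For linear models, a non-smooth regularizer can make exact adjoint-free inversion possible with far fewer than $d$ evaluations. For $\ell_1$-type penalties the cost is at most the squared norm of the dual certificate, up to logarithms, and this is sharp for the $\ell_1$ norm. For homogeneous polyhedral penalties it is governed by the face dimension, which separates $\ell_1$ from total variation in the worst case.

Several questions are not settled here. Theorem~\ref{thm:poly} leaves a cubic gap, and its upper bound is not computationally efficient. The lower bound for total variation concerns exact solutions and does not exclude cheap approximations. We have not treated nonlinear models or inexact evaluations, and Algorithm~\ref{alg} has not been tested numerically. Since each proximal Gauss--Newton step has the form \eqref{eq:P}, the algorithm is a natural candidate for an inner solver in the nonlinear case.

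\end{document}
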